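# The Exact Cost of Local Privacy in Quantile Regression at Large Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast locally private quantile regression can approach nonprivate accuracy as the budget $\varepsilon$ grows. Liu and Hu (2026) proved that their online estimator recovers the nonprivate covariance in the limit, but gave no rate or lower bound. We show that if the influence function of the target lies on a $k$-dimensional surface, then the local minimax risk over all locally private protocols, including interactive ones, exceeds the nonprivate risk by $\{\mathcal Z+o(1)\}e^{-2\varepsilon/(k+2)}$. The constant $\mathcal Z$ is an explicit integral in every dimension, and an unbiased one-report channel with a finite alphabet attains it. With $p$ covariates, the channel of Liu and Hu has exponent $2/(p+2)$ even for a scalar contrast, where $2/3$ is possible. For the full coefficient vector under a regular design, their channel has optimal excess risk up to a constant, uniformly in the dimension, the quantile level and the budget.

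## 1. Introduction

Linear quantile regression (QR) at level $\tau$ estimates the zero of the mean of
$$g_\beta(X,Y)=X\{\mathbf 1(Y\le X^\top\beta)-\tau\}$$
(Koenker and Bassett, 1978). Under $\varepsilon$-local differential privacy (LDP), the analyst must do this from randomized reports. Liu and Hu (2026) introduced a channel $\mathsf{CQ}_X(q,s)$ that turns one report into an unbiased estimate of $g_\beta$, and used it in averaged stochastic approximation. Their Corollary 2 shows that the limiting covariance tends to the nonprivate one as $\varepsilon\to\infty$, and their experiments use budgets up to $16$.

The usual lower bounds cannot say whether this recovery is as fast as possible. They determine the risk up to a constant factor, while at a large budget the entire cost of privacy is a vanishing fraction of the risk. We therefore study the excess over the nonprivate risk.

> First, what is the smallest excess that any private protocol can achieve as the budget grows?
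>
> Second, can one unbiased report from a finite alphabet achieve it?
>
> Third, how far is $\mathsf{CQ}_X(q,s)$ from the optimum?

The answer comes from a balance between two errors. A user can report a random point in a small ball around the value of the influence function. Privacy forces the user sometimes to report from a background distribution instead, and smaller balls require a heavier background. We find the best radius at each point and prove by duality that no protocol does better.

Our contributions are as follows.

1. We obtain the exact leading term of the minimax excess risk (Theorem 1). The lower bound allows biased estimators and repeated visits to each user.
2. We construct an overlapping-ball channel that attains this term within the online recursion of Liu and Hu.
3. We find the leading term for the best $\mathsf{CQ}_X(q,s)$ (Theorem 2). Its exponent is suboptimal for low-rank contrasts and for designs that mix discrete and continuous covariates.
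4. For the full vector under a regular design, we determine the order of the excess for all $(p,\tau,\varepsilon)$ at once, and show that $\mathsf{CQ}_X(q,s)$ attains it (Theorem 3).

**Private lower bounds and efficiency.** Duchi and Rogers (2019) and Barnes et al. (2020) give lower bounds up to constants for interactive protocols at all budgets. Duchi and Ruan (2024) develop local minimax theory. We use the factorization of interactive transcripts from this literature; see also Liu, Chang and Hu (2026). Steinberger (2024) characterizes the efficient variance for a scalar parameter by an optimization over channels. Kalinin and Steinberger (2025) solve that optimization for a Gaussian mean when $\varepsilon\le1.04$. The closest work at large budgets is Amorino and Gloter (2026), whose staircase mechanism recovers the nonprivate Fisher information in the limit.

**Mechanisms concentrated near the input.** Output densities with two levels come from Kairouz et al. (2016). Placing the higher level near the input is the idea of the piecewise mechanism (Wang et al., 2019). Asi et al. (2022) prove that spherical caps are optimal for unbiased mean estimation on the sphere. The scalar order $e^{-2\varepsilon/3}$ appears for optimal additive noise (Geng and Viswanath, 2016) and for tuned piecewise mechanisms (Zhao et al., 2021). Our channel belongs to this family. Its radius varies with the distribution, and it follows the surface that carries the influence function.

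**High-resolution quantization.** Theorem 1 is a private counterpart of the formula of Zador (1982); see Graf and Luschgy (2000), and Poor (1988) for statistical losses from fine quantization. Zador's coefficient is the value of a hard partition problem. Ours is explicit because the balls of a randomized channel may overlap. Our lower-bound certificate has the form of the dual of the facility-location linear program (Jain and Vazirani, 2001).

| Work | Budget | Result |
|---|---|---|
| Duchi and Rogers; Barnes et al. | all | risk up to constants |
| Steinberger | fixed | variational formula, scalar parameter |
| Kalinin and Steinberger | $\varepsilon\le1.04$ | exact variance, Gaussian mean |
| Amorino and Gloter; Liu and Hu | $\varepsilon\to\infty$ | excess tends to zero |
| This paper, Theorem 1 | $\varepsilon\to\infty$ | optimal rate and constant of the excess |
| This paper, Theorem 3 | all | excess up to constants, uniformly in $p,\tau$ |

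*Table 1: Comparison with the closest results.*

To our knowledge, the optimal constant over all protocols was not previously known for general distributions, even for a scalar target. Section 2 defines the protocols and the new channel. Section 3 states the theorems, Section 4 applies them to the designs of Liu and Hu, and Section 5 concludes. Proofs are in Appendix A.

## 2. Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

The records are i.i.d. copies of $O=(X,Y)\sim P$, where $X=(1,W^\top)^\top$, $W\in[-1,1]^p$ and $p\ge1$. Coordinates are indexed by $0,\dots,p$, with unit vectors $e_j$. Let $\beta^\star$ be the zero of $m(\beta)=\mathbb Eg_\beta(O)$, and let $H$ be the Jacobian of $m$ there. Write
$$S=\mathbf 1(Y\le X^\top\beta^\star)-\tau,\qquad g=SX,\qquad v=\tau(1-\tau).$$
Every $g_\beta(O)$ lies in the two-face set
$$\mathcal G_\tau=\bigl\{a(1,u^\top)^\top:a\in\{-\tau,1-\tau\},\ u\in[-1,1]^p\bigr\}.$$

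The target is $A\beta^\star$, where $A$ is a fixed $r\times(p+1)$ matrix of rank $r$. Define
$$\Gamma=-AH^{-1},\qquad \psi=\Gamma g,\qquad V=\mathbb E\|\psi\|^2,\qquad w(z)=\mathbb E\|\psi-z\|^2=V+\|z\|^2 .$$
Thus $\psi$ is the influence function and $V$ is the nonprivate asymptotic risk. Let $\mu$ be the law of $\psi$.

A *$k$-surface* is a finite union of compact subsets of $k$-dimensional $C^1$ submanifolds of $\mathbb R^r$. We write $\mathcal H^k$ for surface measure and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$.

**Definition 1 (Local protocol).** A protocol is $\varepsilon$-LDP if, given records $o_1,\dots,o_n$, its transcript $\mathbf Z$ has density $\prod_iQ_i(\mathbf z\mid o_i)$ with respect to a fixed measure, where
$$Q_i(\mathbf z\mid o)\le e^\varepsilon Q_i(\mathbf z\mid o').$$

The inequality is needed only almost everywhere. The definition includes sequential one-report protocols with public randomness. It also includes protocols that revisit users under a total budget $\varepsilon$ per user.

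**Definition 2 (Unbiased channel).** An unbiased channel maps each input in $\mathcal G_\tau$ to an $\varepsilon$-LDP report in a finite alphabet. It decodes the report to a vector $\tilde g$ whose conditional mean is the input. Its *excess* is $\mathbb E\|\Gamma(\tilde g-g)\|^2$, computed with input $g$.

Such a channel drives the recursion of Liu and Hu,
$$\beta_i=\Pi_{\mathcal B}(\beta_{i-1}-\eta_i\tilde g_i),\qquad \bar\beta_n=\frac1n\sum_{i=1}^n\beta_i,\qquad \eta_i=\eta_0i^{-\gamma},\quad \tfrac12<\gamma<1. \tag{1}$$
Here user $i$ has input $g_{\beta_{i-1}}(O_i)$, and $\Pi_{\mathcal B}$ is projection onto a compact convex set $\mathcal B$.

Their channel $\mathsf{CQ}_X(q,s)$ selects a uniformly random block of $s$ coordinates. It rounds each selected slope coordinate, without bias, to a neighboring point of an equally spaced $q$-point grid. We take these roundings to be independent. The grid spans $[-|S|,|S|]$ if the block contains the intercept, and otherwise has endpoints $\pm\max(\tau,1-\tau)$. Randomized response is applied to the resulting category. There are at most $q^s$ categories, and exactly $2q^p$ when $s=p+1$. The server debiases the report, multiplies the selected coordinates by $(p+1)/s$, and sets the others to zero.

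### 2.2 Overlapping-Ball Mechanism

We first give randomized response unequal weights. Take finitely many labels, each with a point $c$ and a weight $y_c>0$. Different labels may share a point. An *admissible rounding* of an input $x$ is a random label $C$ with
$$\mathbb E(C\mid x)=x,\qquad \Pr(C=c\mid x)\le y_c .$$
Put $\nu=\sum_cy_c/(e^\varepsilon-1)$. Draw $C_0$ independently with probabilities proportional to the weights, and let $\bar c=\mathbb EC_0$. The user reports $Z=C$ with probability $1/(1+\nu)$ and $Z=C_0$ otherwise. The server computes
$$\tilde x=\bar c+(1+\nu)(Z-\bar c).$$
Unit weights give the randomized response and decoder of $\mathsf{CQ}_X(q,s)$.

Now suppose that $\mu$ is carried by a $k$-surface $\mathcal M$. Fix $0<\zeta\le1/(4k)$ and $\ell>0$. Split $\mathcal M$ into finitely many Borel pieces, each of which lies, in suitable orthonormal coordinates, on the graph of a $\zeta$-Lipschitz map $\varphi:\mathbb R^k\to\mathbb R^{r-k}$. This is possible by compactness and Lipschitz extension.

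Cut each piece into *cells*, lying over the cubes $I\subset\mathbb R^k$ of a grid of side $\ell$. We also write $I$ for the cell. For a cell of mass $\mu_I>0$, set
$$w_I=\sup_{u\in I}w(u,\varphi(u)),\qquad \rho_I^{\,k+2}=\frac{(k+2)\,w_I\,\ell^k}{2\omega_k\,\mu_I}\,e^{-\varepsilon}. \tag{2}$$

**Algorithm 1 (Overlapping-ball channel).** Let $\varepsilon>\zeta$, and let $x$ be the image of the user's input under $\Gamma$.

1. If $x=(u,\varphi(u))$ lies in a cell $I$ of positive mass, proceed as follows.
   - Draw $U$ uniformly from the unit ball of $\mathbb R^k$. Round $u+\rho_IU$ to a neighboring point $u'\in\zeta\rho_I\mathbb Z^k$, independently and without bias in each coordinate.
   - Draw $\sigma\in\{\pm1\}^{r-k}$ with independent coordinates and mean $\{\varphi(u)-\varphi(u')\}/(\sqrt\zeta\rho_I)$.
   - Take the label $(I,u',\sigma)$, whose point is $(u',\varphi(u')+\sqrt\zeta\rho_I\sigma)$. The alphabet contains all such labels with $u'$ within $2\rho_I$ of $I$. Each has weight $\omega_k^{-1}\zeta^k(\tfrac12+\sqrt\zeta)^{r-k}$.
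2. Otherwise, round $x$ without bias to a vertex of a fixed simplex containing $\Gamma\mathcal G_\tau$. Each vertex has weight one.
3. Apply weighted randomized response with budget $\varepsilon-\zeta$. Append an independent $\mathsf{CQ}_X(2,1)$ report with budget $\zeta$.
4. The server decodes the two parts as $\tilde x$ and $\tilde g'$. It returns $\tilde g=\Gamma^+\tilde x+(\mathrm{Id}-\Gamma^+\Gamma)\tilde g'$, where $\Gamma^+$ is a right inverse of $\Gamma$.

The signs $\sigma$ correct the bias caused by curvature. The appended report supplies the directions that $\Gamma$ discards.

**Proposition 1.** Weighted randomized response with an admissible rounding is $\varepsilon$-LDP, and
$$\mathbb E(\tilde x\mid C)=C,\qquad \operatorname{Cov}(\tilde x\mid C)=\nu(C-\bar c)(C-\bar c)^\top+\nu(1+\nu)\operatorname{Cov}(C_0). \tag{3}$$
When the input is $\psi$,
$$G\le\mathbb E\|\tilde x-\psi\|^2\le(1+\nu)G,\qquad G=\mathbb E\|C-\psi\|^2+\frac{\sum_cy_cw(c)}{e^\varepsilon-1}. \tag{4}$$
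Algorithm 1 is an unbiased channel, and $\Gamma\tilde g=\tilde x$.

The algorithm is tuned to $\Gamma$ and $\mu$. If the regression error is independent of $X$, these are determined, up to an irrelevant scale factor, by the covariate distribution. Privacy and unbiasedness hold on all of $\mathcal G_\tau$ even when the tuning is wrong.

## 3. Asymptotic Properties

### 3.1 Assumptions and Main Results

**Condition 1 (QR regularity).** The zero $\beta^\star$ is interior to $\mathcal B$. On an interval of fixed length centered at $X^\top\beta^\star$, the conditional law of $Y$ has a density $f_{Y\mid X}$ that is bounded and Lipschitz, uniformly in $X$. The matrix $H$ is positive definite.

**Condition 2 (Dimension).** The law $\mu$ is carried by a $k$-surface $\mathcal M$, with $k\ge1$. We write $f$ for the density of its absolutely continuous part with respect to $\mathcal H^k$.

Condition 1 is the population assumption of Liu and Hu. Condition 2 always holds with $k=\min(r,p)$, because $\mathcal G_\tau$ has dimension $p$. It can hold with a smaller $k$ when covariates are discrete or are functions of one another.

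Let $\mathcal N_\delta$ consist of the laws $P_h=(1+h)P$, where $\mathbb Eh=0$, $|h|\le\delta$, and $h$ is $\delta$-Lipschitz in $y$. Let $\beta_h$ be the QR coefficient of $P_h$. The local minimax risk is
$$\mathcal R_\varepsilon=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf\ \sup_{P_h\in\mathcal N_\delta}n\,\mathbb E_h\|\hat\vartheta-A\beta_h\|^2 ,$$
where the infimum is over all $\varepsilon$-LDP protocols and all estimators $\hat\vartheta(\mathbf Z)$.

By Lemma 1 in the appendix, the corresponding risk of recursion (1) equals $V$ plus the excess of its channel. Let $\mathcal R^{\rm CQ}_\varepsilon$ be the infimum of this risk over the channels $\mathsf{CQ}_X(q,s)$.

**Theorem 1 (Exact excess risk).** Under Conditions 1 and 2,
$$\lim_{\varepsilon\to\infty}e^{2\varepsilon/(k+2)}(\mathcal R_\varepsilon-V)=\mathcal Z,$$
where
$$\mathcal Z=\Bigl(\frac{k+2}{2\omega_k}\Bigr)^{\frac2{k+2}}\int_{\mathcal M}f(z)^{\frac k{k+2}}\bigl(V+\|z\|^2\bigr)^{\frac2{k+2}}\,d\mathcal H^k(z). \tag{5}$$
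Recursion (1) with Algorithm 1 attains this limit for suitable $\zeta_\varepsilon,\ell_\varepsilon\to0$.

The constant is finite by Hölder's inequality, and it is positive unless $f=0$ almost everywhere. To this order, nothing is gained by allowing bias, continuous reports or repeated visits.

**Theorem 2 (Coordinate quantization).** Assume Condition 1. Suppose that some $W_j$ with $\Gamma e_j\ne0$ has a law with a nonzero absolutely continuous part. Then, as $\varepsilon\to\infty$,
$$\mathcal R^{\rm CQ}_\varepsilon-V\asymp e^{-2\varepsilon/(p+2)}.$$
If in addition every $W_j$ has a density, then
$$e^{2\varepsilon/(p+2)}(\mathcal R^{\rm CQ}_\varepsilon-V)\to\mathcal Z_{\rm CQ}=(p+2)(a/p)^{\frac p{p+2}}(b/2)^{\frac2{p+2}},$$
where
$$a=\frac{2v}3\sum_{j=1}^p\|\Gamma e_j\|^2,\qquad b=2V+(1-2v)\Bigl(\|\Gamma e_0\|^2+\frac13\sum_{j=1}^p\|\Gamma e_j\|^2\Bigr).$$

Whenever $k<p$, the excess of coordinate quantization is therefore larger than necessary by a factor exponential in $\varepsilon$.

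### 3.2 Effective Information at Every Budget

Theorems 1 and 2 fix $p$ and $\tau$. The next result is uniform in both.

**Condition 3 (Regular design).** We have $\Pr(Y\le X^\top\beta^\star\mid X)=\tau$. The covariates $W_1,\dots,W_p$ are independent and centered, with densities at most $L$. The condition number of $H$ is at most $L$.

Define the *effective budget*
$$\varepsilon_\tau=\log\{1+4\tau(1-\tau)\sinh^2(\varepsilon/2)\}.$$

**Theorem 3 (Uniform order).** Assume Conditions 1 and 3, and let $A=\mathrm{Id}$. There are constants $c_L,C_L>0$, depending only on $L$, such that for all $p\ge1$, $\tau\in(0,1)$ and $\varepsilon>0$,
$$\frac{c_L}{e^{2\varepsilon_\tau/(p+2)}-1}\le\frac{\mathcal R_\varepsilon-V}V\le\frac{\mathcal R^{\rm CQ}_\varepsilon-V}V\le\frac{C_L}{e^{2\varepsilon_\tau/(p+2)}-1}.$$

For $\tau\le1/2$, the formula contains four regimes.

| Budget | Order of the relative excess |
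|---|---|
| $\varepsilon\le1$ | $p/(\tau\varepsilon^2)$ |
| $\varepsilon\ge1$ and $\log(\tau e^\varepsilon)\le1$ | $p/(\tau e^\varepsilon)$ |
| $1\le\log(\tau e^\varepsilon)\le p$ | $p/\log(\tau e^\varepsilon)$ |
| $\log(\tau e^\varepsilon)\ge p$ | $(\tau e^\varepsilon)^{-2/(p+2)}$ |

*Table 2: The regimes of Theorem 3.*

For $\varepsilon\ge1$, an extreme quantile thus costs $\log(1/\tau)$ units of budget under any protocol. The effective-information index of Liu and Hu does not involve $\tau$ and does not register this cost.

## 4. Benchmark Designs

The simulations of Liu and Hu take $W$ uniform on $[-1,1]^p$, with an independent logistic error. Condition 3 holds with $L=3$.

**Corollary 1.** In this design, for the full vector and every $\tau$,
$$\frac{\mathcal Z_{\rm CQ}}{\mathcal Z}\ge\Bigl\{\omega_p\Bigl(\frac{p+2}6\Bigr)^{p/2}\Bigr\}^{\frac2{p+2}},\qquad \lim_{p\to\infty}\frac{\mathcal Z_{\rm CQ}}{\mathcal Z}=\frac{\pi e}3\approx2.85 .$$

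At large budgets, Algorithm 1 therefore matches the best $\mathsf{CQ}_X(q,s)$ with a smaller $\varepsilon$. For the simulated dimensions $p=1,2,5,8$, the limiting savings are at least $0.34$, $0.73$, $2.04$ and $3.44$.

The gain is larger for scalar targets. For a slope, or for the dense contrast used in those simulations, $\psi$ has a density on the line, so $k=1$. At $p=8$ the optimal excess has order $e^{-2\varepsilon/3}$, against $e^{-\varepsilon/5}$ for coordinate quantization. Reaching a given small excess then takes asymptotically three tenths of the budget.

Their taxi illustration builds eight covariates from categorical variables and at most two continuous quantities. In such a design Condition 2 holds with $k=2$, so an excess of $O(e^{-\varepsilon/2})$ is attainable for the whole coefficient vector.

## 5. Concluding Remarks

At large budgets, the cost of local privacy is governed by the dimension and density of the influence function. Coordinate quantization has the right order when that dimension is $p$. When it is smaller, a channel that follows the influence function improves the exponent.

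All risks here take $n\to\infty$ first. The optimal channel is tuned to the center of the local neighborhood. We have not analyzed tuning it from a private pilot sample, or the sample size needed to realize the gain.

## Appendix A. Proofs

### A.1 Three lemmas

Condition 1 is assumed throughout. For $P_h\in\mathcal N_\delta$, the field $m_h(\beta)=\mathbb E\{(1+h)g_\beta\}$ is monotone and within $O(\delta)$ of $m$. On a fixed ball around $\beta^\star$, its Jacobian
$$\mathbb E\bigl[\{1+h(X,X^\top\beta)\}f_{Y\mid X}(X^\top\beta\mid X)XX^\top\bigr]$$
is uniformly Lipschitz and within $O(\delta)$ of that of $m$. For small $\delta$, it follows that $m_h$ has a unique zero $\beta_h=\beta^\star+O(\delta)$, with Jacobian $H_h=H+O(\delta)$.

Monotonicity along rays and compactness of $\mathcal B$ then give constants $\lambda,K_0>0$, uniform over $\mathcal N_\delta$, such that for all $\beta\in\mathcal B$,
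$$\langle m_h(\beta),\beta-\beta_h\rangle\ge\lambda\|\beta-\beta_h\|^2,\qquad \|m_h(\beta)-H_h(\beta-\beta_h)\|\le K_0\|\beta-\beta_h\|^2. \tag{6}$$

The first lemma is the averaging argument of Polyak and Juditsky (1992), in locally uniform mean-square form.

**Lemma 1.** For an unbiased channel with excess $\Delta$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P_h\in\mathcal N_\delta}\bigl|n\mathbb E_h\|A(\bar\beta_n-\beta_h)\|^2-V-\Delta\bigr|=0 .$$
In particular, $\mathcal R_\varepsilon\le V+\Delta$.

*Proof.* All bounds below are uniform in $h$. Put $d_i=\beta_i-\beta_h$. We have $\|d_i\|\le\|d_{i-1}-\eta_i\tilde g_i\|$, and $\tilde g_i$ is bounded. By (6), for $j=1,2$,
$$\mathbb E_h\|d_i\|^{2j}\le(1-2\lambda\eta_i)\mathbb E_h\|d_{i-1}\|^{2j}+O\bigl(\eta_i^2\,\mathbb E_h\|d_{i-1}\|^{2j-2}+\eta_i^{2j}\bigr).$$
Since $\eta_{i-1}/\eta_i=1+o(\eta_i)$, induction gives $\mathbb E_h\|d_i\|^{2j}=O(\eta_i^j)$.

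Let $\xi_i=\tilde g_i-m_h(\beta_{i-1})$, a martingale difference, and define $R_i$ by
$$(d_{i-1}-d_i)/\eta_i=H_hd_{i-1}+\xi_i+R_i .$$
The projection contributes at most $\|\tilde g_i\|$ to $\|R_i\|$. It acts only if $\|d_{i-1}\|+\eta_i\|\tilde g_i\|$ exceeds the distance from $\beta_h$ to $\partial\mathcal B$. Together with (6), this gives $\|R_i\|=O(\|d_{i-1}\|^2+\eta_i^2)$. Hence $\sum_{i\le n}R_i$ has $L^2$ norm $O(n^{1-\gamma})$.

By summation by parts, $\sum_{i\le n}(d_{i-1}-d_i)/\eta_i$ has $L^2$ norm $O(n^{\gamma/2})$. Therefore
$$\sqrt n(\bar\beta_n-\beta_h)=-H_h^{-1}n^{-1/2}\sum_{i\le n}\xi_i+o_{L^2}(1).$$
Finally, $P(g_\beta\ne g_{\beta^\star})=O(\|\beta-\beta^\star\|)$. The conditional covariance of $\xi_i$ is thus $\mathbb E\tilde g\tilde g^\top+O(\delta+\|d_{i-1}\|)$. Unbiasedness gives $\mathbb E\|\Gamma\tilde g\|^2=V+\Delta$, which completes the proof. ∎

For the lower bounds, define
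$$J=\sup\mathbb E\|\mathbb E(\psi\mid Z)\|^2,\qquad D=\inf\mathbb E\|\psi-Z\|^2 .$$
Both range over $\varepsilon$-LDP reports $Z$ of one record, with $Z\in\mathbb R^r$ in the infimum. Replacing $Z$ by $\mathbb E(\psi\mid Z)$ preserves privacy, so $J+D=V$.

**Lemma 2.** $\mathcal R_\varepsilon\ge V^2/J$. Consequently, $\mathcal R_\varepsilon-V\ge VD/J\ge D$.

*Proof.* Fix $\zeta>0$. Replace the indicator in $\psi$ by a steep ramp and recenter. This gives a bounded centered vector $\phi$, Lipschitz in $y$, with $\|\phi-\psi\|_{L^2}\le\zeta$.

For small $t\in\mathbb R^r$, the law $P_t=(1+t^\top\phi)P$ belongs to $\mathcal N_\delta$. By the implicit function theorem, its target $\vartheta(t)$ is $C^1$, with derivative $\mathbb E\psi\phi^\top$ at zero.

Put $\phi_t=\phi/(1+t^\top\phi)$. The score of the transcript is $\sum_i\bar\phi_i$, where $\bar\phi_i=\mathbb E_t\{\phi_t(O_i)\mid\mathbf Z\}$. By Definition 1, the records are independent given $\mathbf Z$. Hence, for $i\ne j$,
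$$\mathbb E_t\langle\bar\phi_i,\bar\phi_j\rangle=\mathbb E_t\langle\phi_t(O_i),\phi_t(O_j)\rangle=0 .$$
Integrating out the other records leaves an $\varepsilon$-LDP kernel $Q$ from $O_i$ to $\mathbf Z$. Since $P_t\ge(1-\delta)P$, and conditional expectation contracts $L^2$,
$$\mathbb E_t\|\bar\phi_i\|^2=\int\frac{\|\int Q(\mathbf z\mid o)\phi(o)\,dP(o)\|^2}{\int Q(\mathbf z\mid o)\,dP_t(o)}\,d\mathbf z\le\frac{(\sqrt J+\zeta)^2}{1-\delta}.$$

We now apply the van Trees argument (Gill and Levit, 1995). Give $t$ a smooth prior supported in a small ball, with finite Fisher information of trace $I_0$. We may take $\hat\vartheta$ bounded by projecting it onto $A\mathcal B$. If $\Lambda(t,\mathbf z)$ is the joint density, integration by parts gives
$$\mathbb E\langle\hat\vartheta-\vartheta(t),\nabla_t\log\Lambda\rangle=\mathbb E\operatorname{div}\vartheta(t).$$
By Cauchy–Schwarz,
$$\mathbb E\|\hat\vartheta-\vartheta(t)\|^2\ge\frac{\{\mathbb E\operatorname{div}\vartheta(t)\}^2}{n(\sqrt J+\zeta)^2/(1-\delta)+I_0}.$$
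Multiply by $n$ and let $n\to\infty$. Then shrink the prior, so that the numerator tends to $(\mathbb E\langle\psi,\phi\rangle)^2$. Finally, let $\delta\to0$ and $\zeta\to0$. ∎

**Lemma 3.** Let $\theta\ge0$ be a bounded function of the record. Suppose that, for every $z\in\mathbb R^r$,
$$(e^\varepsilon-1)\,\mathbb E\bigl(\theta-\|\psi-z\|^2\bigr)_+\le w(z)-\mathbb E\theta . \tag{7}$$
Then $D\ge\mathbb E\theta$.

*Proof.* Let $Q(z\mid o)$ be the density of a private report, and let $Q_0(z)$ be its essential infimum over $o$. Then $0\le Q-Q_0\le(e^\varepsilon-1)Q_0$. Hence
$$\mathbb E\bigl[Q(z\mid O)\{\|\psi-z\|^2-\theta\}\bigr]\ge Q_0(z)\bigl[w(z)-\mathbb E\theta-(e^\varepsilon-1)\mathbb E(\theta-\|\psi-z\|^2)_+\bigr]\ge0 .$$
Integrating over $z$ gives $\mathbb E\|\psi-Z\|^2\ge\mathbb E\theta$. ∎

### A.2 Proof of Proposition 1

The probability of reporting $c$ is
$$\frac{\Pr(C=c\mid x)+y_c/(e^\varepsilon-1)}{1+\nu}.$$
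The first term of the numerator lies in $[0,y_c]$, so this probability varies with $x$ by a factor at most $e^\varepsilon$. Identity (3) follows from the first two moments of the mixture.

For input $\psi$, we have $\mathbb E\|C-\bar c\|^2=\mathbb E\|C-\psi\|^2+V+\|\bar c\|^2$. Therefore
$$\mathbb E\|\tilde x-\psi\|^2=(1+\nu)\mathbb E\|C-\psi\|^2+\nu(V+\|\bar c\|^2)+\nu(1+\nu)\operatorname{tr}\operatorname{Cov}(C_0).$$
The second term of $G$ equals $\nu\{V+\|\bar c\|^2+\operatorname{tr}\operatorname{Cov}(C_0)\}$, which gives (4).

In Algorithm 1, $\|u'-u\|\le(1+\zeta\sqrt k)\rho_I\le2\rho_I$. Each coordinate of $\sigma$ therefore has mean at most $2\sqrt\zeta\le1$ in absolute value. Thus $\sigma$ is well defined, and it takes any given value with conditional probability at most $(\frac12+\sqrt\zeta)^{r-k}$.

The probability of rounding to a given lattice point, as a function of the point being rounded, has integral $(\zeta\rho_I)^k$. The density of $u+\rho_IU$ is at most $1/(\omega_k\rho_I^k)$. So each value of $u'$ has probability at most $\zeta^k/\omega_k$.

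Also, $\mathbb Eu'=u$, and the last $r-k$ coordinates of the chosen point have conditional mean $\varphi(u)$. The rounding is therefore admissible. Privacy follows by composition. Unbiasedness and $\Gamma\tilde g=\tilde x$ follow from step 4. ∎

### A.3 Proof of Theorem 1

*Lower bound.* Fix $\zeta\in(0,1)$. Remove from $\mathcal M$ the set $\{f=0\}$ and an $\mathcal H^k$-null set carrying the singular part of $\mu$. Split the rest into countably many Borel sets, each contained in a $\zeta$-Lipschitz graph, on which $f$ and $w$ vary by a factor at most $1+\zeta$. By inner regularity, there are finitely many disjoint compact subsets $E_j$ of these sets that contribute at least $\mathcal Z-\zeta$ to (5).

Put $f_j=\sup_{E_j}f$ and $w_j=\inf_{E_j}w$. Define $\theta_j$ by
$$\frac{2\omega_k}{k+2}(1+\zeta)^kf_j\,\theta_j^{(k+2)/2}=(1-\zeta)w_je^{-\varepsilon}.$$
Let $\theta=\theta_j$ when $\psi\in E_j$, and $\theta=0$ otherwise. We check (7) for large $\varepsilon$.

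The sets $E_j$ are separated and $\theta_j\to0$. So any $z$ is within $\theta_j^{1/2}$ of $E_j$ for at most one $j$. If there is no such $j$, the left side of (7) is zero and the right side is at least $V-\mathbb E\theta>0$.

If there is such a $j$, the right side is at least $w_j-o(1)$, uniformly in $z$. Projection onto the base of the graph does not increase distances, and the area element of the graph is at most $(1+\zeta)^k$. The left side is therefore at most
$$e^\varepsilon(1+\zeta)^kf_j\int_{\mathbb R^k}(\theta_j-\|u\|^2)_+\,du=(1-\zeta)w_j .$$
This proves (7).

On $E_j$ we have $w_j/f_j\ge(1+\zeta)^{-2}w/f$. Lemmas 2 and 3 now give
$$\mathcal R_\varepsilon-V\ge\sum_j\mu(E_j)\theta_j\ge\frac{(1-\zeta)^{2/(k+2)}}{(1+\zeta)^2}(\mathcal Z-\zeta)\,e^{-2\varepsilon/(k+2)}$$
for large $\varepsilon$. Since $\zeta$ is arbitrary, the lower limit is at least $\mathcal Z$.

*Upper bound.* Fix $\zeta$ and $\ell$ in Algorithm 1, and let $\varepsilon\to\infty$. For an input in cell $I$, the ball contributes variance $k\rho_I^2/(k+2)$. The lattice rounding and the signs contribute at most $r\zeta\rho_I^2$ together. Step 2 has probability zero under $\mu$. Hence
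$$\mathbb E\|C-\psi\|^2\le\Bigl(\frac k{k+2}+r\zeta\Bigr)\sum_I\mu_I\rho_I^2 .$$

Cell $I$ has $\{1+o(1)\}2^{r-k}\ell^k/(\zeta\rho_I)^k$ labels. Their total weight is at most
$$\{1+o(1)\}(1+2\sqrt\zeta)^r\frac{\ell^k}{\omega_k\rho_I^k},$$
and each satisfies $w(c)\le w_I+o(1)$. By (2),
$$\frac{e^{-\varepsilon}w_I\ell^k}{\omega_k\rho_I^k}=\frac2{k+2}\,\mu_I\rho_I^2 .$$
The simplex adds $O(e^{-\varepsilon})$ to $G$, which is negligible because $k\ge1$. Also $\nu=O(e^{-2\varepsilon/(k+2)})\to0$.

Apply (4) with budget $\varepsilon-\zeta$. The excess $\Delta_\varepsilon$ of the channel satisfies
$$\limsup_{\varepsilon\to\infty}e^{\frac{2\varepsilon}{k+2}}\Delta_\varepsilon\le\{1+O(\sqrt\zeta)\}\Bigl(\frac{k+2}{2\omega_k}\Bigr)^{\frac2{k+2}}\sum_I\ell^k\Bigl(\frac{\mu_I}{\ell^k}\Bigr)^{\frac k{k+2}}w_I^{\frac2{k+2}}, \tag{8}$$
where the implied constant depends only on $r$.

Now let $\ell\to0$ along dyadic grids, and consider one piece. By Lebesgue differentiation, the step function $\mu_I/\ell^k$ converges almost everywhere to the density of the absolutely continuous part of the projected measure. On the projected piece this density is $f\mathfrak a$, where $\mathfrak a\ge1$ is the area element, and elsewhere it is zero.

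The step functions have a common bounded support and integrals at most one. Their powers of order $k/(k+2)<1$ are therefore uniformly integrable. The contribution of the piece to the sum in (8) converges to
$$\int(f\mathfrak a)^{\frac k{k+2}}w^{\frac2{k+2}}\,du\le\int_{\rm piece}f^{\frac k{k+2}}w^{\frac2{k+2}}\,d\mathcal H^k .$$
Thus the right side of (8) can be made smaller than any number exceeding $\mathcal Z$. A diagonal choice of $(\zeta_\varepsilon,\ell_\varepsilon)$ and Lemma 1 complete the proof. ∎

### A.4 Proof of Theorem 2

Suppose first that $s\le p$. Condition on $g$ and the block $B$. By Jensen's inequality, the excess is at least
$$\mathbb E\Bigl\|\frac{p+1}s\sum_{i\in B}g_i\Gamma e_i-\Gamma g\Bigr\|^2,$$
which does not depend on $q$ or $\varepsilon$. If it were zero, comparing two blocks that differ by exchanging $0$ and $j$ would give $W_j\Gamma e_j=\Gamma e_0$ almost surely. This contradicts the hypothesis. Such channels therefore have excess bounded away from zero.

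Let $s=p+1$. After applying $\Gamma$ to the grid points, (4) holds with unit weights and $\nu=2q^p/(e^\varepsilon-1)$. Let $\chi$ be the function of period one that equals $t(1-t)$ on $[0,1]$. The first term of $G$ is
$$\frac4{(q-1)^2}\sum_{j=1}^p\|\Gamma e_j\|^2\,\mathbb E\Bigl[S^2\chi\Bigl(\frac{(q-1)(W_j+1)}2\Bigr)\Bigr].$$
The mean of $\chi$ is $1/6$. By the Riemann–Lebesgue lemma for periodic functions, applied to the absolutely continuous part, this term has order $q^{-2}$. It is positive for every $q$. If all $W_j$ have densities, it equals $\{a+o(1)\}q^{-2}$ as $q\to\infty$. Here we use $\mathbb ES^2=v$, which follows from the intercept equation $\mathbb ES=0$.

The grid on $[-1,1]$ has mean zero and second moment tending to $1/3$. Since $\tau^2+(1-\tau)^2=1-2v$, the second term of $G$ is $\{b+o(1)\}q^p/(e^\varepsilon-1)$.

Thus $G\asymp q^{-2}+e^{-\varepsilon}q^p$. Its minimum has order $e^{-2\varepsilon/(p+2)}$ and occurs at $q\asymp e^{\varepsilon/(p+2)}$, where $\nu\to0$. Finally, $aq^{-2}+be^{-\varepsilon}q^p$ is minimized at $q^{p+2}=2ae^\varepsilon/(pb)$, with value $\mathcal Z_{\rm CQ}e^{-2\varepsilon/(p+2)}$. Rounding $q$ to an integer does not change the limit. ∎

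### A.5 Proof of Theorem 3

Implied constants depend only on $L$. Put
$$t=\frac{2\varepsilon_\tau}{p+2},\qquad N=e^{\varepsilon_\tau}-1=v(e^\varepsilon-1)(1-e^{-\varepsilon}).$$
Let $V_g,D_g,J_g$ denote $V,D,J$ with $g$ in place of $\psi$. The density bound gives $\mathbb EW_j^2\ge c_1:=1/(12L^2)$. Since $S$ is independent of $W$, we have $V_g\asymp vp$.

By Lemma 2, the relative excess is at least $L^{-2}D_g/J_g$. Also, $1/(e^t-1)\asymp e^{-t}/\min(1,t)$ and $J_g\le V_g$. The lower bound therefore follows from
$$J_g\le16v\varepsilon_\tau,\qquad D_g\gtrsim vp\,e^{-t}. \tag{9}$$

*Bound on $J_g$.* Let $L_z$ be the density of the posterior law of the record given $Z=z$, relative to $P$. Its essential infimum $l_z$ lies in $[e^{-\varepsilon},1]$. Thus $u_z=L_z-l_z$ lies in $[0,e^\varepsilon-1]$. Since $\mathbb Eg=0$, we have $\mathbb E(g\mid Z=z)=\mathbb E(gu_z)$.

Let $F$ be the event that $g$ lies on a given face, and let $\alpha=P(F)$. On $F$ we have $|S|=1-\alpha$. Put $M_z=\mathbb E(u_z\mathbf 1_F)$ and $M=\alpha(e^\varepsilon-1)$. Then
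$$M_z\le\min(1,M),\qquad \mathbb EM_Z=\alpha(1-\mathbb El_Z)\le\alpha(1-e^{-\varepsilon}).$$

If $M_z>0$, consider the probability measure $u_z\mathbf 1_FP/M_z$. Under it, $W$ has density at most $M/M_z$ relative to its original law. Let $\bar W$ be its mean there. Jensen's inequality and Hoeffding's lemma give
$$e^{\|\bar W\|^2}\le(M/M_z)\,\mathbb Ee^{\langle\bar W,W\rangle}\le(M/M_z)\,e^{\|\bar W\|^2/2}.$$
Hence
$$\|\mathbb E(Xu_z\mathbf 1_F)\|^2\le M_z^2\{1+2\log(M/M_z)\}\le4M_z^2\log(1+M/M_z)\le4M_z\log(1+M).$$
The last step uses $\lambda\log(1+y)\le\log(1+\lambda y)$ for $\lambda\in[0,1]$.

Multiply by $S^2=(1-\alpha)^2$, average over $z$, and use this inequality again. The face contributes a mean square of at most
$$4\alpha(1-\alpha)^2(1-e^{-\varepsilon})\log(1+M)\le4v\log(1+N)=4v\varepsilon_\tau .$$
Adding the two faces in $L^2$ gives the first part of (9).

*Bound on $D_g$.* Now let $F$ be the face with $\alpha=\min(\tau,1-\tau)$, so that $|S|\ge1/2$ on $F$. Let
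$$E=F\cap\{\|W\|^2\ge c_1p/2\}.$$
Since $\|W\|^2\le p$, we have $P(E)\ge\alpha c_1/2$. On $E$, $\|g\|^2\ge c_1p/8$.

Apply Lemma 3 to $g$, with $\theta=\rho^2\mathbf 1_E$ and $\rho^2=c_1pe^{-t}/64$. Since $\mathbb E\theta\le V_g$, the right side of (7) is at least $\|z\|^2$. The left side vanishes unless $\|z\|^2\ge c_1p/32$.

Given $F$, the slope part of $g$ has density at most $(2L)^p$. Using $\omega_p\le(2\pi e/p)^{p/2}$, the left side of (7) is at most
$$\alpha(e^\varepsilon-1)\rho^2\omega_p(2L\rho)^p\le\alpha(e^\varepsilon-1)e^{-\varepsilon_\tau}\,\frac{c_1p}{64}\Bigl(\frac{\pi e}{96}\Bigr)^{p/2}\le\frac{c_1p}{32}.$$
Here we used $\alpha(e^\varepsilon-1)\le2N+1\le2e^{\varepsilon_\tau}$. Thus (7) holds, and $D_g\ge\rho^2P(E)$ gives the second part of (9).

*Upper bound.* The middle inequality of the theorem is Lemma 1. The relative excess of a channel is at most $L^2\mathbb E\|\tilde g-g\|^2/V_g$.

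All grid points have coordinates in $[-1,1]$. By (3), randomized response on $K$ categories adds to each selected coordinate a variance of at most
$$5\nu+\nu^2\le5K^2v/N,\qquad \nu=K/(e^\varepsilon-1).$$

Suppose $t\le4$. Take $q=3$ and $s=\max\{1,\min(p+1,\lfloor\log_9N\rfloor)\}$. The three-point grid contains zero, so each rounded coordinate has second moment at most $\mathbb E|S|=2v$. Since $K\le3^s$,
$$\mathbb E\|\tilde g\|^2\le\frac{(p+1)^2v}s\Bigl(2+\frac{5\cdot9^s}N\Bigr).$$
If $N<9$, this is at most $63(p+1)^2v/N$, and $N\ge\varepsilon_\tau$. If $N\ge9$, it is at most $7(p+1)^2v/s$, and $s\gtrsim\varepsilon_\tau$ because $t\le4$. In both cases the relative excess is $\lesssim1/t\lesssim1/(e^t-1)$.

Suppose $t>4$. Take $s=p+1$ and $q=\lfloor e^{t/2}\rfloor$. Then $q^{p+2}\le1+N\le2N$, so
$$\nu\le2q^pv/N\le4v/q^2\le1 .$$
Rounding adds variance at most $v/(q-1)^2$ per coordinate, and randomized response adds at most $24v/q^2$. The relative excess is $\lesssim q^{-2}\lesssim1/(e^t-1)$. ∎

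### A.6 Proof of Corollary 1

Here $H$ is proportional to $\operatorname{diag}(1,\frac13,\dots,\frac13)$. The ratio does not depend on the scale or sign of $\Gamma$, so we may take $\psi=S(1,3W^\top)^\top$. Then
$$V=v(1+3p),\qquad a=6pv,\qquad b=1+3p .$$

On the face of probability $\alpha$, we have $f=\alpha/\{6(1-\alpha)\}^p$, and $w(\psi)$ has conditional mean $(1+3p)(1-\alpha)$. Jensen's inequality in (5) gives
$$\mathcal Z\le\Bigl\{\frac{(p+2)(1+3p)6^p}{2\omega_p}\Bigr\}^{\frac2{p+2}}\sum_{\rm faces}v^{\frac p{p+2}}(1-\alpha).$$
The sum equals $v^{p/(p+2)}$. Dividing $\mathcal Z_{\rm CQ}$ by this bound gives the stated inequality.

On each face, $w\ge V$, and $V$ is $\alpha$ times the conditional mean of $w$. So $\mathcal Z$ is at least $\min(\tau,1-\tau)^{2/(p+2)}$ times the displayed bound, and this factor tends to one. The limit follows from $\omega_p^{2/p}\sim2\pi e/p$. ∎
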